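# The Efficiency Bound for Policy-Aware Experimentation: Whom to Sample, and Why Two Waves Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm with $M$ customers can experiment on $N$ of them, once each, before deciding whom to target. Chen, Ascarza and Netzer (2025) showed that it pays to choose this sample with profit in mind. We solve their design problem to first order for nonparametric treatment effects with Sobolev smoothness. We determine the local minimax regret over all adaptive designs, with its exact constant, for every relative size of $N$ and $M$. A two-wave experiment with a vanishing pilot share attains the bound. With a large customer base, every one-wave experiment misses it by a power of $N$.

For a large base, the bound and the optimal allocation have closed forms. The firm should sample on the break-even boundary, in proportion to outcome noise times a specific power of customer density divided by the slope of the treatment effect. At the other extreme, a vanishing fraction of the base is as valuable, to first order, as an experiment on every customer.

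**Key words:** policy learning, experimental design, active learning, efficiency bound, Pinsker constant

## 1. Introduction

A firm that wants to personalize a promotion usually runs an experiment first. It has a fixed list of customers and can afford to enroll only some of them. The experiment matters only through the targeting policy that follows it.

Chen, Ascarza and Netzer (2025), henceforth CAN, pose the choice of sample as a profit-maximization problem. They rank customers by expected profit loss and report large savings over uniform sampling. They also find that two stages often perform about as well as many. Their theoretical guarantee concerns a score computed from the true effects, and compares total profit within a factor of $1-1/e$.

Three questions remain. How much profit must every design lose? Which sample loses no more than that? How many waves are needed? Convergence rates cannot answer them, because very different allocations share the same rate.

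This paper makes three contributions.

First, we derive an efficiency bound. It covers every rule for choosing customers, assigning treatments and estimating the policy, including fully sequential ones. Its constant is the value of a bias–variance problem on the break-even boundary. The experimental budget and the finite customer base enter as two constraints.

Second, we show that two waves attain the bound. Further adaptivity has no first-order value, whatever the size of the base.

Third, we solve the boundary problem at both extremes. With two covariates and two derivatives, for example:

- uniform sampling has regret of order $N^{-3/5}$;
- the optimal design on a large base has regret of order $N^{-3/4}$, and samples the boundary in proportion to $\text{noise}\times(\text{density}/\text{slope})^{2/3}$;
- any budget much larger than $M^{4/5}$ matches an experiment on the whole base, including the constant.

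## 2. Problem Formulation

Consider a firm deciding who should receive a coupon. As CAN observe, estimation errors are harmless for customers whose response is far from the coupon's cost. This directs attention to the break-even boundary, but does not say how to divide the sample along it.

Take two groups that both break even. Around the first, customers are numerous and their responses change slowly with their characteristics. Around the second, customers are scarce and responses change quickly. The same error mistargets many more people around the first group. The second group poses a different difficulty: the firm may run out of its members and have to learn from customers farther away. An optimal design must balance both effects.

### 2.1. Formal Setup

The base consists of $M$ independent customers. Their covariates $X_i$ lie in $\mathcal X=[0,1]^d$, $d\ge2$, and have a continuous positive density $f$. Profit under arm $w\in\{0,1\}$, net of treatment cost, is
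$$Y_i(w)=\mu(X_i)+w\,\tau(X_i)+\sigma_w(X_i)\varepsilon_i,$$
where the $\varepsilon_i$ are standard normal and independent of each other and of the covariates. The functions $\sigma_0,\sigma_1$ are positive and Lipschitz, and $\sigma=\sigma_0+\sigma_1$. The firm knows $f,\sigma_0,\sigma_1$, but not $\mu$ or $\tau$.

**Firm's objective.** A *design* sees all covariates and enrolls at most $N\le M$ customers, each at most once. It chooses each customer and arm using any earlier outcomes and any randomization. It has *$B$ waves* if it observes outcomes only at the end of each of $B$ batches. It returns a policy $\hat\pi:\mathcal X\to\{0,1\}$, whose expected profit shortfall is
$$\mathrm{Reg}=\mathbb E\int|\tau(x)|\,\mathbf 1\big\{\hat\pi(x)\ne\mathbf 1\{\tau(x)>0\}\big\}f(x)\,dx .$$

**Firm's inference problem.** Call $\tau_0\in C^\infty(\mathcal X)$ *regular* if $\Gamma=\{\tau_0=0\}$ is nonempty, lies in the interior of $\mathcal X$, and contains no zero of $\nabla\tau_0$.

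Fix an integer $s\ge2$ and $Q>0$. Write $|u|_s^2=\int|\nabla^su|^2$, where $\nabla^su$ is the array of all $d^s$ partial derivatives of order $s$. Let $\Theta_\eta(\tau_0)$ contain all pairs $(\mu,\tau)$ such that $\mu$ is bounded by 1 and 1-Lipschitz, and
$$|\tau-\tau_0|_s^2\le Q,\qquad\|\tau-\tau_0\|_{C^{1,1/4}}\le\eta .$$
The second condition, a Hölder bound, fixes the rough geometry so that a constant is meaningful. The sample size grows before $\eta$ shrinks, so the design must still find the boundary.

**Budget and base.** Put $\beta=s-\tfrac12$. We consider sequences with $h\to0$ and
$$Nh^{2\beta+d-1}\to n,\qquad Mh^{2\beta+d}\to m,\qquad n,m\in(0,\infty],\quad\min(n,m)<\infty. \tag{1}$$
Every sequence with $N\to\infty$ has this form along subsequences: take $h=\max\{N^{-1/(2\beta+d-1)},M^{-1/(2\beta+d)}\}$.

Section 3 reviews related work, Section 4 states the results and the design, and Section 5 concludes. All proofs are in the Web Appendix.

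## 3. Related Literature

**Targeting and policy learning.** Regret rates for a given sample are well studied (Audibert and Tsybakov 2007; Kitagawa and Tetenov 2018; Koch et al. 2026). Recent design results treat structural models (Higbee 2026), linear rewards (Brunskill et al. 2026) and finitely many contexts (Shahverdikondori et al. 2026). We follow CAN in combining nonparametric effects with a fixed base. The expansion of regret as a weighted squared error on the boundary is familiar from classification (e.g., Samworth 2012).

**Active learning.** The closest nonparametric results are those of Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017). They obtain minimax rates up to logarithms, with a growing number of rounds and an unlimited supply of units. Their Hölder and margin classes differ from ours, and gains in the exponent of the kind seen below already appear there. Hanneke and Yang (2015) raise the question of pool size for VC classes, and Gentile et al. (2022) give rates for batched pools. To our knowledge, no exact minimax constant or optimal allocation was known for nonparametric active learning of a decision rule.

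**Two-stage designs.** Locating a feature with a pilot and then sampling near it is an established idea (Castro et al. 2005; Tang et al. 2011; Belitser et al. 2012). Duan and Ning (2024) use it to obtain parametric rates for linear threshold rules. For average effects, Hahn et al. (2011) construct an efficient two-wave design, and Armstrong (2022) shows that further adaptivity does not help. Theorem 1 is a counterpart of these last two results for targeting.

**Exact nonparametric constants.** Matching a linear estimator with a Gaussian prior is Pinsker's (1980) method. Efromovich (2008) applies it to sequential design for regression. We also use the duality behind optimal recovery (Donoho 1994) and an information inequality of van Trees type (Gill and Levit 1995). The new difficulties are that the loss lives on an unknown surface and that the supply of customers near it is capped. The estimator and the sampling profile across the surface must therefore be optimized together.

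## 4. Methodology

### 4.1. The Efficiency Bound

#### 4.1.1. Plans on the Boundary

An error $\Delta$ in the estimated effect at $z\in\Gamma$ moves the boundary by about $\Delta/|\nabla\tau_0(z)|$. This costs about $a(z)\Delta^2$ per unit of surface area $dS$, where
$$a=\frac{f}{2|\nabla\tau_0|}.$$

Near $z$, measure distances in units of $h$. Use coordinates $y=(y',t)\in\mathbb R^{d-1}\times\mathbb R$, with $t$ normal to $\Gamma$.

- A *kernel* is a real $k\in C_c^\infty(\mathbb R^d)$ with $\int kP=P(0)$ for every polynomial $P$ of degree less than $s$.
- A *profile* is a continuous, compactly supported $q:\mathbb R\to[0,\infty)$. It describes enrollment intensity at each distance from the boundary.
- A pair $(k,q)$ is *admissible* if $q(t)>0$ whenever $(y',t)\in\operatorname{supp}k$.

With $\hat k(\omega)=\int k(y)e^{-i\omega\cdot y}dy$, define
$$b(k)=\sup_{\xi\in\mathbb R^{d-1}\setminus\{0\}}\frac1{2\pi}\int_{\mathbb R}\frac{|1-\hat k(\xi,\nu)|^2}{(|\xi|^2+\nu^2)^s}\,d\nu,\qquad v(k,q)=\int\frac{k(y)^2}{q(t)}\,dy .$$
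These measure worst-case squared bias along the boundary and variance, respectively.

A *plan* is a measurable assignment of admissible pairs $(k_z,q_z)$ to the points of $\Gamma$, taking finitely many values, such that
$$\underbrace{\int_\Gamma\int q_z(t)\,dt\,dS\le n}_{\text{budget}},\qquad\underbrace{q_z(t)\le m f(z)}_{\text{each customer at most once}} .$$
The efficiency constant is
$$V(\tau_0)=\inf_{\text{plans}}\left\{Q\sup_{z\in\Gamma}a(z)\,b(k_z)+\int_\Gamma a\,\sigma^2\,v(k_z,q_z)\,dS\right\}. \tag{2}$$
The supremum appears because all the roughness of $\tau$ may lie where bias is most costly.

#### 4.1.2. Theoretical Guarantee

**Theorem 1 (Efficiency of Two-Wave Experiments).** *Assume (1). For every regular $\tau_0$, $0<V(\tau_0)<\infty$, and the following hold.*

*(i) For every $\eta>0$ and every sequence of designs, with any number of waves,*
$$\liminf_{h\to0}\ h^{-2\beta}\sup_{\Theta_\eta(\tau_0)}\mathrm{Reg}\ \ge\ V(\tau_0).$$

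*(ii) There are two-wave designs $\mathcal D_1,\mathcal D_2,\dots$, which do not depend on $\tau_0$ and use $o(N)$ customers in the first wave, such that*
$$\lim_{L\to\infty}\ \lim_{\eta\to0}\ \limsup_{h\to0}\ h^{-2\beta}\sup_{\Theta_\eta(\tau_0)}\mathrm{Reg}(\mathcal D_L)=V(\tau_0).$$

*(iii) For every $\eta>0$ and every sequence of one-wave designs, however large the base,*
$$\liminf\ N^{2\beta/(2\beta+d)}\sup_{\Theta_\eta(\tau_0)}\mathrm{Reg}>0 .$$

*Proof.* See Web Appendices A–C. □

The index $L$ is the length of a list of tunings from which the pilot chooses. We summarize (i) and (ii) by calling $h^{2\beta}V(\tau_0)$ the *optimal regret*.

#### 4.1.3. Whom to Sample

Define
$$r=\frac{2\beta}{2\beta+d-1},\qquad c_s=\frac1{2\pi}\int_{\mathbb R}\frac{d\nu}{(1+\nu^2)^s},\qquad\kappa=\int_{\mathbb R^{d-1}}\frac{(1-|\xi|^\beta)_+^2}{(2\pi)^{d-1}}\,d\xi,\qquad S=\int_\Gamma\sigma\,a^{1/(2r)}dS .$$

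**Corollary 1 (Large Base).** *If $M/N^{1+1/(2\beta+d-1)}\to\infty$, the optimal regret is*
$$\left(\frac{c_sQ}{1-r}\right)^{1-r}\left(\frac{\kappa S^2}{rN}\right)^{r}.$$
*Normalize $n=1$, and call $\rho(z)=\int q_z$ the allocation of a plan. The infimum in (2) is approached by plans whose allocations converge to*
$$\rho^*(z)=\frac{\sigma(z)\,a(z)^{1/(2r)}}{S}. \tag{3}$$
*Every plan has value at least $V(\tau_0)\big(\int_\Gamma\rho^{*2}/\rho\,dS\big)^r$. The last factor exceeds 1 unless $\rho=\rho^*$ almost everywhere.*

For the other extreme, define
$$r_0=\frac{2\beta}{2\beta+d},\qquad\kappa_0=\inf\{\|k\|_2^2:k\text{ a kernel},\ b(k)\le1\},\qquad S_0=\int_\Gamma\frac{\sigma^2a^{1/r_0}}{f}\,dS .$$

**Corollary 2 (Matching a Census).** *If $N/M^{1-1/(2\beta+d)}\to\infty$, the optimal regret is*
$$\left(\frac{Q}{1-r_0}\right)^{1-r_0}\left(\frac{\kappa_0S_0}{r_0M}\right)^{r_0},$$
*the same as for $N=M$. With $N$ in place of $M$, this is also the optimal regret of an experiment on $N$ uniformly sampled customers.*

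*Proof.* See Web Appendix D. □

### 4.2. Practical Implementation: A Two-Wave Design

A *tuning* is a finite list of smooth cutoffs $\chi_l$, orthogonal matrices $O_l$, slopes $g_l>0$ and admissible pairs $(k_l,q_l)$. It records a plan on small patches, with the approximate orientation and slope of the boundary on each. Web Appendix C constructs tunings and shows how the pilot selects one.

**Algorithm 1.** In both waves, treat an enrolled customer with probability $p=\sigma_1/\sigma$, and call the assignment $W_i$.

1. Enroll $N_1=\lceil N/\log N\rceil$ customers at random. Compute piecewise-linear pilot estimates $\tau^p$ and $\mu^p$.
2. Set
$$w(x)=\sum_l\chi_l(x)^2\,q_l\!\left(\frac{\tau^p(x)}{hg_l}\right).$$
Enroll each remaining customer independently with probability $\min\{1,\ w(X_i)/[h^{2\beta+d}(M-N_1)f(X_i)]\}$. Stop if the budget runs out.
3. From the second wave, compute
$$Z_i=\big(Y_i-\mu^p(X_i)\big)\left(\frac{W_i}{p(X_i)}-\frac{1-W_i}{1-p(X_i)}\right),\qquad\hat\tau(x)=h^{2\beta+d}\sum_i\frac{K(x,X_i)Z_i}{w(X_i)},$$
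where $K(x,\bar x)=h^{-d}\sum_l\chi_l(x)\chi_l(\bar x)\,k_l\big(O_l(\bar x-x)/h\big)$.
4. Let $e_N=N^{-5/(4d+10)}\log^2N$. Where $|\tau^p|>e_N$, treat if $\tau^p>0$. Elsewhere, treat if $\hat\tau>0$.

### 4.3. Implementation Considerations

**Number and size of waves.** The pilot has to locate the boundary only to within $o(h)$. The final policy locates it to about $h^\beta$, which is much finer. This gap is why a small pilot is enough.

**Allocation along the boundary.** Enrolling everyone whose predicted effect is close to zero gives an allocation proportional to $a$. By Corollary 1, plans with this allocation need at least
$$S^{-2}\int_\Gamma a\,dS\int_\Gamma\sigma^2a^{1/r-1}dS\ \ge\ 1$$
times as many customers as (3) to reach the same regret.

## 5. Conclusion

For smooth nonparametric effects, the choice of an experimental sample reduces to the boundary problem (2). Its value is a lower bound for all adaptive designs, and two waves attain it.

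**Managerial Implications.** In large experiments, a second wave can improve the rate at which regret falls, while later waves cannot improve even its worst-case constant. Closeness to break-even identifies the region to sample. Noise, customer density and the slope of the effect determine the allocation within it.

**Limitations and Future Directions.** The results are asymptotic and locally minimax, and the gain in the exponent shrinks as $d$ grows. The design takes $s,Q,f,\sigma_0,\sigma_1$ as known. The model has Gaussian errors and a regular boundary that avoids the edge of the covariate space. Adaptation to unknown smoothness, several treatments, capacity constraints and finite-sample performance are not addressed.

# Web Appendix

A tilde denotes the Fourier transform in $y'$ alone, and $d^*\xi=(2\pi)^{1-d}d\xi$. We write $\delta_0$ for the Dirac mass at the origin of $\mathbb R^d$, and $\mathsf D$ for the formal adjoint of $\nabla^s$. For an array-valued tempered distribution $\Psi$, put
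$$\|\Psi\|_*=\operatorname*{ess\,sup}_\xi\|\tilde\Psi(\xi,\cdot)\|_{L^2(\mathbb R)} .$$

## A. Two Lemmas on Kernels

The first lemma shows that $b(k)$ controls bias on any nearly flat surface.

**Lemma A.1.** *For a kernel $k$, let $B_hu(x)=\int k(y)u(x+hy)\,dy-u(x)$. There is $C_k$ such that, for every $\epsilon$-Lipschitz $\gamma:\mathbb R^{d-1}\to\mathbb R$ and every continuous, compactly supported $u\in H^s$,*
$$\int B_hu\big(y',\gamma(y')\big)^2dy'\le h^{2\beta}\big(b(k)+C_k\epsilon\big)|u|_s^2 .$$

*Proof.* By scaling take $h=1$, and by mollification take $u$ smooth. Put $H(\omega)=|1-\hat k(\omega)|^2|\omega|^{-2s}$. For $\phi\in C_c(\mathbb R^{d-1})$, let $\phi_\gamma$ be the measure $\phi\,dy'$ carried to the graph of $\gamma$. By Plancherel and Cauchy–Schwarz,
$$\Big(\int B_1u\,d\phi_\gamma\Big)^2\le|u|_s^2\cdot(2\pi)^{-d}\int H|\hat\phi_\gamma|^2 .$$
When $\gamma=0$, the last factor is at most $b(k)\|\phi\|_2^2$.

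The moment conditions on $k$ give $|\partial^\alpha H(\omega)|\le C_\alpha\min(1,|\omega|^{-2s})|\omega|^{-|\alpha|}$. Use a smooth dyadic partition to write $H=\sum_{j\in\mathbb Z}H_j$, with $H_j\ge0$ supported on $|\omega|\asymp2^j$. Integration by parts shows that the inverse transform $G_j$ of $H_j$ satisfies
$$|\nabla G_j(y)|\le C\min(1,2^{-2sj})\,2^{j(d+1)}(1+2^j|y|)^{-d-1}.$$
The contribution of $H_j$ to the last factor is
$$\iint G_j\big(y'-x',\gamma(y')-\gamma(x')\big)\phi(y')\phi(x')\,dy'dx' .$$
Replacing $\gamma$ by 0 changes the value of $G_j$ by at most $\epsilon|y'-x'|$ times the gradient bound at $(y'-x',0)$. By Young's inequality, the integral changes by at most $C\epsilon\,2^j\min(1,2^{-2sj})\|\phi\|_2^2$. These bounds are summable in $j$. Taking the supremum over $\|\phi\|_2=1$ proves the lemma. □

The second lemma turns a generalized kernel and profile into an admissible pair. For a measure $q$, let $\|q\|_\infty$ be the essential supremum of its density, or $\infty$ if it has none.

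**Lemma A.2.** *Let $q$ be a nonnegative measure on $\mathbb R$ with finite mass or bounded density. Suppose that*
$$\delta_0=\mathsf D\Psi+g\,(dy'\otimes q),\tag{A.1}$$
*with $\Psi,g$ real, $\|\Psi\|_*<\infty$ and $g\in L^2(dy'\otimes q)$. For every $\epsilon>0$ there is an admissible pair $(k,q')$ with*
$$b(k)\le\|\Psi\|_*^2+\epsilon,\quad v(k,q')\le\int g^2dy'dq+\epsilon,\quad\int q'\le q(\mathbb R)+\epsilon,\quad\|q'\|_\infty\le\|q\|_\infty+\epsilon .$$

*Proof.* Let $\varrho$ be a smooth probability density supported in the ball of radius $\lambda<1$. Convolving (A.1) with $\varrho$ gives $\varrho=\mathsf D\Psi_1+k_1$, where $\Psi_1=\Psi*\varrho$. We have $\|\Psi_1\|_*\le\|\Psi\|_*$. Since $\hat\varrho$ decays rapidly, $\Psi_1$ and all its derivatives lie in $L^2$.

Let $q_1$ be the convolution of $q$ with the $t$-marginal of $\varrho$. It is continuous, and its mass and supremum do not exceed those of $q$. Cauchy–Schwarz inside the convolution gives $\int k_1^2/q_1\le\int g^2dy'dq$, with $0/0=0$.

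Let $\chi$ be the autocorrelation of a smooth bump, supported in the unit ball and normalized by $\chi(0)=1$. Put $\chi_R=\chi(\cdot/R)$. This function is an average of characters $e^{i\omega\cdot y}$, and multiplication by a character preserves $\|\cdot\|_*$. Hence $|\chi_R|\le1$ and $\|\chi_R\Psi_1\|_*\le\|\Psi\|_*$.

Fix a kernel $\theta$ and define $k$ by
$$\delta_0-k=(\delta_0-\varrho)*(\delta_0-\theta)+\mathsf D(\chi_R\Psi_1).$$
Then $k$ is smooth and compactly supported. The right side annihilates polynomials of degree less than $s$, so $k$ is a kernel. The transform of the first term is bounded by $C\lambda|\omega|\min(1,|\omega|^s)$. Because $s\ge2$, it follows that $b(k)^{1/2}\le C\lambda+\|\Psi\|_*$.

We can also write $k=\chi_Rk_1+e_1+e_2$, where
$$e_1=\theta-\varrho*\theta,\qquad e_2=(1-\chi_R)\varrho+\chi_R\mathsf D\Psi_1-\mathsf D(\chi_R\Psi_1).$$
Here $e_1$ is supported in a ball of fixed radius $R_0$, and $\|e_1\|_2\le C\lambda$. For $R\ge R_0$, $e_2$ is supported in the ball of radius $R$, and $\|e_2\|_2\le C_\lambda/R$.

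Let $\zeta_R$ be a continuous function between the indicators of $[-R,R]$ and $[-R-1,R+1]$. Set
$$q'=(q_1+R^{-3/2})\zeta_R+\lambda\zeta_{R_0}.$$
The pair $(k,q')$ is admissible. The inequality $(\sum x_i)^2/\sum p_i\le\sum x_i^2/p_i$ gives
$$v(k,q')\le\int g^2dy'dq+C\lambda+C_\lambda R^{-1/2}.$$
Take $\lambda$ small and then $R$ large. □

## B. Proof of the Lower Bounds

We first bound $V$ by a dual problem. Each point of the dual then supplies a prior against which no design can beat its value.

Fix a small $\epsilon>0$. Constants $C$ do not depend on $\epsilon$ or on the test functions chosen below. Terms $o(1)$ and $O(\cdot)$ may depend on both.

Partition $\Gamma$, up to a null set, into finitely many small relatively open sets $\Gamma_j$ with areas $A_j$. Choose $z_j\in\Gamma_j$. Let $a_j,f_j,\bar\sigma_j,g_j$ be the values of $a,f,\sigma,|\nabla\tau_0|$ there.

Near $z_j$, let $y'$ be the tangential component of $x-z_j$, and let $t=\tau_0(x)/g_j$. For a fine enough partition, these are coordinates on a ball containing $\Gamma_j$, with derivative within $\epsilon$ of an orthogonal matrix. On that ball, the four functions are within a factor $1\pm\epsilon$ of their values at $z_j$. The set $\Gamma_j$ becomes $\Omega_j\times\{0\}$.

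### The dual problem

For real $\psi=(\psi_j)$ with $\psi_j\in C_c^\infty(\mathbb R^d)$, let $E_j(\xi)=\|\widetilde{\nabla^s\psi_j}(\xi,\cdot)\|_2$, and put
$$\ell(\psi)=\sum_jA_j\sqrt{a_j}\,\psi_j(0),\qquad F(\psi)=\sum_jA_j\!\int E_j\,d^*\xi,\qquad I(\psi,q)=\sum_j\frac{A_j}{\bar\sigma_j^2}\int\psi_j^2\,dy'dq_j .$$
Let $\mathcal Q$ be the set of tuples of nonnegative Radon measures with $\sum_jA_jq_j(\mathbb R)\le n$ and $\|q_j\|_\infty\le mf_j$. It is convex, and it is vaguely compact because $\min(n,m)<\infty$. Define
$$D=\sup_\psi\Big\{2\ell(\psi)-F(\psi)^2/Q-\max_{q\in\mathcal Q}I(\psi,q)\Big\}.$$
A small multiple of any $\psi$ with $\ell(\psi)>0$ shows that $D>0$.

**Lemma B.1.** $V(\tau_0)\le(1+C\epsilon)D$.

*Proof.* Assume $D<\infty$. The function $2\ell-F^2/Q-I$ is concave in $\psi$, and continuous and affine in $q$ on a compact convex set. Under these conditions the supremum and minimum can be exchanged (Fan 1953). So one $q\in\mathcal Q$ makes this function at most $D$ for all $\psi$. Optimizing over multiples of $\psi$ gives
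$$\ell(\psi)^2\le D\big\{F(\psi)^2/Q+I(\psi,q)\big\}.$$

The expression in braces is the squared norm of $\big((\widetilde{\nabla^s\psi_j})_j,(\psi_j)_j\big)$ in the $\ell^2$-sum of a weighted $L^1_\xi L^2_t$ space and a weighted $L^2$ space. Regard both as real spaces, and extend $\ell$ to their sum by Hahn–Banach. The dual of $L^1_\xi L^2_t$ is $L^\infty_\xi L^2_t$. We therefore obtain $\Psi_j$ and $\mathsf g_j$ with
$$\delta_0=\mathsf D\Psi_j+\mathsf g_j\,(dy'\otimes q_j),\qquad Q\max_ja_j\|\Psi_j\|_*^2+\sum_jA_ja_j\bar\sigma_j^2\int\mathsf g_j^2\,dy'dq_j\le D .$$
We may take $\Psi_j$ real, since passing to the real part does not increase $\|\cdot\|_*$.

Apply Lemma A.2 with arbitrarily small error, and use the resulting pair on $\Gamma_j$. Multiplying the profiles by $1-C\epsilon$ makes this a plan, with value at most $(1+C\epsilon)D$. □

### The prior

Fix $\psi\neq0$, supported in the ball of radius $R$. Changing signs if necessary, assume $\psi_j(0)\ge0$. Set
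$$c_j(\xi)^2=\lambda\big\{E_j(\xi)+\epsilon'(1+|\xi|)^{-d}\big\},\qquad\lambda=(1+C_0\epsilon)F(\psi)/Q,$$
with $c_j>0$ and $C_0$ a large constant. Choose $\epsilon'>0$ so small that
$$\sum_jA_j\int c_j^2\,d^*\xi\le(1+C\epsilon)F(\psi)^2/Q.\tag{B.1}$$

Define $\phi_j$ by $\tilde\phi_j=\tilde\psi_j/c_j$. It is real because $c_j$ is even. With independent white noises $\mathsf W_j$ on $\mathbb R^{d-1}$, let
$$U_j(y',t)=\int\phi_j(y'-x',t)\,d\mathsf W_j(x').$$
The function $\tilde\phi_j$ and its $t$-derivatives decay rapidly in $\xi$. So $U_j$ is a smooth Gaussian field, stationary in $y'$ and zero for $|t|>R$. Moreover,
$$\mathbb E\int|\nabla^sU_j(y',t)|^2dt=\int E_j^2c_j^{-2}\,d^*\xi\le\lambda^{-1}\!\int E_j\,d^*\xi .$$

Choose compact sets $\Omega_j'\subset\Omega_j$ with $|\Omega_j'|\ge(1-\epsilon)|\Omega_j|$. Choose cutoffs $\zeta_j\in C_c^\infty(\Omega_j;[0,1])$ equal to 1 near $\Omega_j'$. In chart $j$, set
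$$u=h^\beta\zeta_j(y')\,U_j(y/h).$$
For small $h$, the slabs $\{y'\in\operatorname{supp}\zeta_j,\ |t|\le Rh\}$ are disjoint. Set $u=0$ outside them. The prior is
$$\tau=\tau_0+u,\qquad\mu=-u\,\sigma_0/\sigma .$$
Under it, either arm reveals exactly $u(X_i)+\sigma(X_i)\varepsilon_i$, up to the sign of the noise.

We check that the prior is concentrated on $\Theta_\eta(\tau_0)$. Since $2\beta-2s+1=0$, the chain rule gives
$$\mathbb E|u|_s^2\le(1+C\epsilon)F(\psi)/\lambda+o(1)\le(1-\epsilon)Q,$$
where the first constant does not depend on $C_0$. The linear map from the white noises to $\nabla^su\in L^2$ has squared operator norm $O(h^{2\beta-2s+d})=O(h^{d-1})$.

The norm of a centered Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\varsigma^2)}$, where $\varsigma$ is this operator norm (Borell 1975). Thus $|u|_s^2\le Q$, except with probability $e^{-c/h^{d-1}}$.

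Apply the same inequality to suprema over $O(h^{1-d})$ unit cells. Except with probability smaller than every power of $h$, the derivatives of $U_j$ up to order two are at most $h^{-1/8}$ throughout the relevant region. Because $\beta\ge3/2$, this gives
$$\|u\|_\infty=o(h),\qquad\|u\|_{C^{1,1/4}}=O(h^{\beta-11/8})=o(1).$$
Call the intersection of these events $\mathcal G$. On $\mathcal G$, $(\mu,\tau)\in\Theta_\eta(\tau_0)$ for small $h$.

### From regret to estimation

Fix $y'\in\Omega_j'$ and consider the segment $|t|\le h$, on which $\tau=g_jt+u$. On $\mathcal G$, $\tau$ has slope $g_j+o(1)$ and a unique zero $t^*=-(1+o(1))u(y',0)/g_j$.

Let $\hat t$ be $h$ minus the length of the part of the segment that $\hat\pi$ treats. Then $\hat t-t^*$ is the length of the mistakes above $t^*$ minus the length of those below. One side therefore contains mistakes of length at least $|\hat t-t^*|$. Hence
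$$\int_{-h}^h|t-t^*|\,\mathbf 1\{\text{mistake}\}\,dt\ge(\hat t-t^*)^2/2 .$$

Put $\hat u=-g_j\hat t$. This estimate is bounded, $\mathbb Eu(y',0)^4=O(h^{4\beta})$, and $\mathbb P(\mathcal G^c)$ is smaller than every power of $h$. Averaging over the prior therefore gives
$$\sup_{\Theta_\eta(\tau_0)}\mathrm{Reg}\ge(1-C\epsilon)\sum_j\int_{\Omega_j'}a_j\,\mathbb E\big(\hat u(y')-u(y',0)\big)^2dy'-o(h^{2\beta}).\tag{B.2}$$

### What any design can learn

Given the past, a design's choices do not depend on $u$. So the posterior is the same as if the enrolled customers had been fixed in advance. We bound its variance for a fixed sample.

Fix $x'\in\Omega_j'$. Let $\mathsf Z$ be the integral against $\mathsf W_j$ of the function whose transform is $c_j(\xi)e^{-i\xi\cdot x'/h}$. Its variance is $\int c_j^2d^*\xi$. For small $h$, its covariance with $u$ is the function
$$\varphi=h^\beta\psi_j\big((y'-x')/h,\ t/h\big),$$
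extended by zero outside the chart.

The Gaussian variable $\Sigma=\mathsf Z-\sum_i\varphi(X_i)\varepsilon_i/\sigma(X_i)$, with the sum over enrolled customers, is uncorrelated with every observation. It is therefore independent of the data. Expanding $\operatorname{Var}\big(\sqrt{a_j}\,u(x',0)-h^\beta\Sigma\mid\text{data}\big)\ge0$ yields
$$h^{-2\beta}a_j\operatorname{Var}\big(u(x',0)\mid\text{data}\big)\ge2\sqrt{a_j}\,\psi_j(0)-\int c_j^2\,d^*\xi-\sum_i\frac{\varphi(X_i)^2}{\sigma(X_i)^2}.\tag{B.3}$$

For a Borel set $J\subset\mathbb R$, define
$$q_j(J)=\frac{h^{2\beta+d-1}}{A_j}\,\mathbb E\,\#\{\text{enrolled }i\text{ in slab }j:\ t_i/h\in J\}.$$
The budget gives $\sum_jA_jq_j(\mathbb R)\le Nh^{2\beta+d-1}$. Enrolled customers belong to the base, so $\|q_j\|_\infty\le(1+C\epsilon)Mh^{2\beta+d}f_j$. Thus $q/(1+C\epsilon)\in\mathcal Q$ for small $h$.

Integrate the last term of (B.3) over $x'$, sum over $j$ and take expectations. The result is at most $(1+C\epsilon)I(\psi,q)$.

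### Conclusion

Combining (B.1)–(B.3),
$$\liminf h^{-2\beta}\sup_{\Theta_\eta(\tau_0)}\mathrm{Reg}\ge2(1-C\epsilon)\ell(\psi)-(1+C\epsilon)\Big\{F(\psi)^2/Q+\max_{\mathcal Q}I(\psi,\cdot)\Big\}.$$
By homogeneity, the supremum of the right side over $\psi$ is at least $(1-C\epsilon)D>0$. Apply Lemma B.1 and let $\epsilon\to0$. This proves Theorem 1(i).

### One wave

Take $h=N^{-1/(2\beta+d)}$. Use one chart $j$, and fix a test function with $\psi_j(0)>0$. Consider the slabs $\{y'\in\operatorname{supp}\zeta_j,\ |t-t_0|\le Rh\}$, with $t_0$ in a fixed small interval on which $g_j|t_0|\le\eta/2$.

At least $c/h$ of these slabs are disjoint. In a one-wave design, the law of the enrolled set does not depend on $(\mu,\tau)$. So some slab contains $O(Nh)$ enrolled customers in expectation.

Repeat the construction in that slab, centered at $\tau_0-g_jt_0$. The constant shift has zero Sobolev seminorm, and all estimates are uniform in $t_0$. The measure $q_j$ now has mass $O(Nh^{2\beta+d})=O(1)$. Replacing $\psi_j$ by $\alpha\psi_j$, we obtain
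$$\liminf h^{-2\beta}\sup\mathrm{Reg}\ge c\alpha-C'\alpha^2,$$
with $c,C'>0$ independent of $\alpha$. A small $\alpha$ proves Theorem 1(iii). □

## C. Proof of the Upper Bound

### The pilot

Partition $\mathcal X$ into cubes of side $\lambda_N\asymp N^{-2/(2d+5)}$. On each cube, take an orthonormal basis of the affine functions. Estimate the coefficient of $\tau$ on a basis function $e$ by the pilot average of
$$\frac{e(X_i)Y_i}{f(X_i)}\left(\frac{W_i}{p(X_i)}-\frac{1-W_i}{1-p(X_i)}\right).$$
For $\mu$, replace the bracket by $(1-W_i)/(1-p(X_i))$.

The projection error for $\tau$ is $O(\lambda_N^{5/4})$. By Bernstein's inequality and a union bound, the stochastic errors are $O\big(\{\log N/(N_1\lambda_N^d)\}^{1/2}\big)$ with probability $1-O(N^{-2})$. Gradient errors within cubes are larger by a factor $O(1/\lambda_N)$. With this probability, uniformly over any $\Theta_\eta$,
$$\|\tau^p-\tau\|_\infty\le e_N,\qquad\|\nabla\tau^p-\nabla\tau\|_\infty+\|\mu^p-\mu\|_\infty\le1/\log N.\tag{C.1}$$

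By (1), $h\ge cN^{-1/(2\beta+d-1)}\ge cN^{-1/(d+2)}$. Hence $e_N=o(h)$, and the failure of (C.1) contributes $o(h^{2\beta})$ to regret.

**Proposition C.1.** *Let $\tau_0$ be regular and $c>V(\tau_0)$. There are a tuning and $\delta>0$ with the following property. Let $\tau_1$ be smooth with $\|\tau_1-\tau_0\|_{C^1}<\delta$. For small enough $\eta$ and then small enough $h$, Algorithm 1 has regret at most $ch^{2\beta}$ on $\Theta_\eta(\tau_1)$, conditionally on any pilot outcome satisfying (C.1).*

The next four steps prove the proposition.

### Tuning and feasibility

Take a plan with value below $c$, equal to $(k_j,q_j)$ on sets $\Gamma_j$. Shrink the profiles slightly so that each finite constraint has slack.

Choose smooth functions $\phi_i$ with small supports in the interior of $\mathcal X$, such that $\sum\phi_i^2\le1$ with equality near $\Gamma$, and $\int_\Gamma\phi_i^2>0$. Call their largest support diameter the *mesh*. For each $l=(i,j)$ with $\int_{\Gamma_j}\phi_i^2>0$, put
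$$\chi_l=\phi_i\left(\int_{\Gamma_j}\phi_i^2\Big/\int_\Gamma\phi_i^2\right)^{1/2},\qquad(k_l,q_l)=(k_j,q_j).$$
Choose $z_l\in\Gamma_j\cap\operatorname{supp}\phi_i$. Let $g_l=|\nabla\tau_0(z_l)|$, and let $O_l$ take $\nabla\tau_0(z_l)/g_l$ to the last coordinate vector. Then $\sum_l\chi_l^2=1$ near $\Gamma$, and
$$\int_\Gamma\chi_l^2\,dS=\int_{\Gamma_j}\phi_i^2\,dS.\tag{C.2}$$

Below, $o_*(1)$ denotes a quantity made uniformly as small as desired by choosing, in order, the mesh, $\delta$, $\eta$ and $h$ small. We extend $a$ to a neighborhood of $\Gamma$ by its formula.

Let $T=\{|\tau|\le2e_N\}$ and $\Gamma_\tau=\{\tau=0\}$. Both lie in a thin tubular neighborhood of $\Gamma$. Along the normal fiber through $z\in\Gamma$, the set $T$ is an interval of length $O(e_N)$, on which $\tau$ has slope $|\nabla\tau_0(z)|+o_*(1)$. Projection from $\Gamma_\tau$ to $\Gamma$ has Jacobian $1+o_*(1)$.

Because of the slack, or because $m=\infty$, the enrollment probabilities in step 2 are not truncated. By (C.1), (C.2) and integration along fibers, the expected size of the second wave is
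$$h^{-(2\beta+d)}\int w=h^{-(2\beta+d-1)}\left(\int_\Gamma\int q_z\,dt\,dS+o_*(1)\right).$$
This is at most a fixed fraction, less than one, of $N-N_1$. The count is binomial, so the budget binds with probability exponentially small in $N$. We may therefore analyze the design without the stopping rule.

### Variance

Suppose $x\in T\cap\operatorname{supp}\chi_l$ and $(y',t)=O_l(\bar x-x)/h\in\operatorname{supp}k_l$. Then $\tau^p(\bar x)/(hg_l)=t+o_*(1)$. Admissibility gives
$$q_l\big(\tau^p(\bar x)/(hg_l)\big)=(1+o_*(1))\,q_l(t),$$
which is bounded away from zero. In particular, $w(\bar x)>0$ wherever $K(x,\bar x)\ne0$.

At such points, $\mathbb E[Z\mid X=\bar x]=\tau(\bar x)$ and
$$\mathbb E[Z^2\mid X=\bar x]=\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p}+o(1)=\sigma(x)^2+o(1).$$
So $\mathbb E\hat\tau(x)=\int K(x,\bar x)\tau(\bar x)\,d\bar x$ on $T$. Cauchy–Schwarz over $l$ gives
$$\operatorname{Var}\hat\tau(x)\le h^{2\beta+d}\int\frac{K(x,\bar x)^2\,\mathbb E[Z^2\mid\bar x]}{w(\bar x)}d\bar x\le h^{2\beta}\Big(\sigma(x)^2\sum_l\chi_l(x)^2v(k_l,q_l)+o_*(1)\Big).$$
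With (C.2), this yields
$$\int_{\Gamma_\tau}a\operatorname{Var}\hat\tau\,dS\le h^{2\beta}\left(\int_\Gamma a\sigma^2v(k_z,q_z)\,dS+o_*(1)\right).\tag{C.3}$$
The same calculation shows that derivatives of $\hat\tau$ of order $j=1,2$ have variance $O(h^{2\beta-2j})$ on $T$.

### Bias

Let $B_l$ be the operator of Lemma A.1 for $k_l$, in the coordinates given by $O_l$. On $T$,
$$\mathbb E\hat\tau-\tau=\sum_l\chi_l\,B_l(\chi_l\tau).$$
The gradient of the right side tends to zero uniformly, because $\tau$ is bounded in $C^{1,1/4}$.

Write $\tau=\tau_1+u$. The smooth part contributes $O(h^s)=o(h^\beta)$. The square of the other part is at most $\sum_l\mathbf 1_{\operatorname{supp}\chi_l}\,[B_l(\chi_lu)]^2$.

The set $\Gamma_\tau\cap\operatorname{supp}\chi_l$ lies on a graph with Lipschitz constant $o_*(1)$, so Lemma A.1 applies to each term. By Leibniz's rule,
$$\Big(\sum_l|\chi_lu|_s^2\Big)^{1/2}\le|u|_s+C_\chi\|u\|_{H^{s-1}}\le\sqrt Q+o_*(1).$$
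The last step interpolates between $|u|_s\le\sqrt Q$ and $\|u\|_2\le\eta$. Therefore
$$\int_{\Gamma_\tau}a\,(\mathbb E\hat\tau-\tau)^2dS\le h^{2\beta}\Big(Q\sup_za(z)b(k_z)+o_*(1)\Big).\tag{C.4}$$

### From estimation to regret

By (C.1), mistakes occur only in $T$, at points where $\hat\tau$ and $\tau$ call for different actions. Fix a normal fiber and a small $\epsilon>0$, and let $\Delta=\hat\tau-\tau$.

Suppose $|\Delta'|\le\epsilon$ on the fiber's intersection with $T$. Let $\Delta_0$ be the value of $\Delta$ at the zero of $\tau$. Both $\tau$ and $\hat\tau$ increase along this interval. Mistakes therefore lie on one side of the zero, within distance $(1+O(\epsilon)+o_*(1))|\Delta_0|/|\nabla\tau_0|$. They cost at most $(1+O(\epsilon)+o_*(1))\,a\Delta_0^2$ per unit area.

It remains to bound the probability that this supposition fails. Put $\zeta=\hat\tau-\mathbb E\hat\tau$. On the interval, $\sup|\zeta'|$ is at most the value of $|\zeta'|$ at one point plus $\int|\zeta''|$. The derivative variances give $\mathbb E\sup|\zeta'|^2=O(h^{2\beta-2})$.

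The bias derivative tends to zero, so the failure probability is $O(h^{2\beta-2}/\epsilon^2)$. The cost on a fiber never exceeds $O(e_N^2)=o(h^2)$. Failures thus contribute $o(h^{2\beta})$.

Integrating over fibers,
$$\mathrm{Reg}\le(1+O(\epsilon)+o_*(1))\int_{\Gamma_\tau}a\,\mathbb E\Delta^2\,dS+o(h^{2\beta}).$$
Together with (C.3) and (C.4), this proves Proposition C.1. □

### Conclusion

We now remove the dependence on $\tau_0$. For each rational $c$, the regular functions with $V<c$ form a separable set in $C^1$. Countably many of the balls supplied by Proposition C.1, shrunk to radius $\delta/4$, cover this set. List all these balls, for all $c$, with their tunings.

The design $\mathcal D_L$ runs the pilot and examines the first $L$ entries. An entry is *eligible* if $\tau^p$ is within $\delta/2$ of its center in the piecewise $C^1$ norm. The design uses the eligible tuning with the smallest $c$. If there is none, it returns the pilot policy.

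Fix a regular $\tau_0$ and a rational $c>V(\tau_0)$. For large $L$, the list contains a ball with value $c$ that contains $\tau_0$. For small $\eta$ and $h$, (C.1) implies that this entry is eligible. It also implies that $\tau_0$ is within the relevant $\delta$ of every eligible center.

Proposition C.1, applied to these finitely many tunings, bounds the regret by $ch^{2\beta}+o(h^{2\beta})$. With part (i), this proves Theorem 1(ii).

Finally, $V<\infty$ because any admissible pair gives a plan once its profile is scaled down. The strictly positive lower bound in Web Appendix B, combined with (ii), shows that $V>0$. □

## D. Proofs of the Corollaries

Both proofs use the weighted AM–GM identity
$$\min_{x>0}\big\{Ax+Bx^{-(1-r)/r}\big\}=\left(\frac A{1-r}\right)^{1-r}\left(\frac Br\right)^r.\tag{D.1}$$

### Corollary 1

Take $h=N^{-1/(2\beta+d-1)}$, so that $n=1$ and $m=\infty$. Let $(k,q)$ be admissible, with $\int q=\rho$ and $b(k)\le b_0$. Since
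$$\frac1{2\pi}\int(|\xi|^2+\nu^2)^{-s}d\nu=c_s|\xi|^{-2\beta},$$
the bias constraint forces
$$\sup_\nu|\hat k(\xi,\nu)|\ge P(\xi):=\big(1-|\xi|^\beta\sqrt{b_0/c_s}\big)_+ .$$
Cauchy–Schwarz gives $|\hat k(\xi,\nu)|^2\le\rho\int|\tilde k(\xi,t)|^2/q(t)\,dt$. Integrating over $\xi$,
$$v(k,q)\ge\frac1\rho\int P^2\,d^*\xi=\frac\kappa\rho\left(\frac{c_s}{b_0}\right)^{(1-r)/r}.\tag{D.2}$$

This bound is sharp. Let $q$ be a point mass $\rho$ at $t=0$, and let $g$ have Fourier transform $P/\rho$. Put
$$\hat\Psi(\omega)=(1-P(\xi))\,(i\omega)^{\otimes s}|\omega|^{-2s}.$$
Then (A.1) holds, $\|\Psi\|_*^2=b_0$, and $\int g^2dy'dq$ equals the right side of (D.2). Lemma A.2 gives admissible pairs that approach equality.

Now take a plan with allocation $\rho$, and write $\sup_za(z)b(k_z)=c_sx$. Apply (D.2) with $b_0=c_sx/a(z)$. The plan's value is at least
$$c_sQx+\kappa x^{-(1-r)/r}\int_\Gamma\frac{\sigma^2a^{1/r}}\rho\,dS=c_sQx+\kappa S^2x^{-(1-r)/r}\int_\Gamma\frac{\rho^{*2}}\rho\,dS .$$
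Since $\int_\Gamma\rho\le1$, Cauchy–Schwarz shows that the last integral is at least 1, with equality only for $\rho=\rho^*$.

Conversely, approximate $c_sx/a$ and $\rho^*$ uniformly by step functions, and use nearly sharp pairs on each step. After an arbitrarily small rescaling of the profiles, these plans approach the displayed value with $\rho=\rho^*$. Identity (D.1) completes the proof. □

### Corollary 2

Take $h=M^{-1/(2\beta+d)}$, so that $m=1$ and $n=\infty$. The best profile equals $f(z)$ on the support of the kernel, which gives $v=\|k\|_2^2/f(z)$.

Dilating a kernel by $\lambda$ multiplies $b$ by $\lambda^{2\beta}$ and $\|k\|_2^2$ by $\lambda^{-d}$. Hence the infimum of $\|k\|_2^2$ subject to $b(k)\le b_0$ is $\kappa_0b_0^{-d/(2\beta)}$. Step-function approximation gives
$$V(\tau_0)=\min_{x>0}\big\{Qx+\kappa_0S_0x^{-d/(2\beta)}\big\},$$
and (D.1), with $r_0$ in place of $r$, gives the formula.

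An experiment on $N$ uniformly sampled customers is a design on a base of size $N$, since the other covariates can be simulated from $f$. So the lower bound applies with $M=N$. For the upper bound, treat each of the $N$ customers with probability $p$ in a single wave, and run $\mathcal D_L$ on the recorded outcomes. □
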